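# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR A CURVILINEAR SEARCH WITH TRIDIAGONAL SECANT UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis, Echebest, Guardarucci, Martínez, Scolnik, and Vacchino proposed a search along the Levenberg–Marquardt path with periodic exact Hessians and tridiagonal secant updates in between. Their main theorem asserts global q-superlinear convergence for quasi-convex functions. A quartic in one variable shows that it is false as printed, and a short, self-contained proof of a corrected form is given. Let $f$ be $C^2$ and quasi-convex on a compact initial level set that contains a stationary point $x_*$ with positive definite Hessian. Then an infinite run either converges q-superlinearly to $x_*$, eventually by full steps, or has a limit point at which the gradient and the Hessian both vanish. The second case cannot occur if $x_*$ is the only stationary point in the level set. No Lipschitz condition on the Hessian is needed.

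**Key words.** unconstrained optimization, curvilinear search, least-change secant update, quasi-convexity, superlinear convergence

**AMS subject classifications.** 65K05, 90C53

## 1. Introduction.

This paper concerns the convergence theory of a method of Dennis et al. [2] for the problem

$$\min_x f(x);\qquad f:\Omega\subset\mathbb R^n\to\mathbb R;\qquad f\in C^2(\Omega),$$

with $\Omega$ open and convex. We write $g=\nabla f$ and $g_k=g(x_k)$. An unmarked norm is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Throughout, the level set

$$L_0=\{x\in\Omega: f(x)\le f(x_0)\}$$

is assumed compact. This is the sense in which [2] uses its hypothesis that $L_0$ is bounded and contained in $\Omega$.

The method takes steps $d$ that solve $(H_k+\mu_kI)d=-g_k$. The matrix $H_k$ is the exact Hessian at every $q$th iteration, which we call a *restart*. At other iterations it comes from a secant update of a tridiagonal factor. The main result of [2], Theorem 5.1, supposes that $f$ is quasi-convex on $L_0$, that $\nabla^2f$ is Lipschitz, and that $\nabla^2f(x_*)$ is positive definite at a stationary point $x_*$. It concludes that $x_*$ is the global minimizer, that $\mu_k=0$ for large $k$, and that $x_k\to x_*$ q-superlinearly.

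That statement is false, so it cannot be proved as printed. The proof in [2] begins by inferring that $x_*$ is the only stationary point in $L_0$. But a quasi-convex function may have a horizontal inflection point, and the method may converge to it. Call a point *flat* if $g$ and $\nabla^2f$ both vanish there. We prove, without the Lipschitz condition, that an infinite run satisfies the whole conclusion of the theorem if and only if it has no flat limit point. In particular, the conclusion holds whenever the uniqueness inferred in [2] is true.

The proof in [2] rests on twenty preliminary results. They include a subsequence analysis of eigenvectors, angle estimates for a pseudoinverse, a uniform bound on all the $H_k$, a bounded deterioration principle, and a local theorem for an auxiliary iteration. We avoid all of these by proving convergence of the iterates first, from the restarts alone. Convergence of the matrices then follows from one $2\times2$ identity, and the rate follows from Taylor's theorem.

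Most of the ingredients have a history. Deducing convergence from a subsequence of good iterations is the spacer step principle; see Luenberger [6]. Inequality (3) below is due to Powell and Yuan [8]. It is quoted in [2] and proved directly here. The update is a case of the sparse symmetric update of Toint [10], and Steihaug [9] bounds the eigenvalues of the linear system that defines it. We bypass that system by exhibiting one feasible correction. Periodic Hessians without updates are studied by Lampariello and Sciandrone [5] and by Doikov, Chayti, and Jaggi [4]. Closest to our treatment of $H_k$ is the work of Cartis, Jerad, and Welzel [1, Condition 2.1 and Lemma 2.1]. For a different algorithm, they let the approximation error grow by a fixed factor at each step between restarts. The final Taylor argument is classical; see Dennis and Moré [3]. None of these results is assumed below.

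Section 2 treats the search and §3 the update. In §4 we find the rate of a convergent run, and in §5 we prove the main theorem. The counterexample is in §6.

## 2. The search: Uniform decrease.

For $g=g(x)\ne0$ and $H$ symmetric, let $\Gamma(x,H)$ be the set of steps $d$ such that, for some $\mu$,

$$(H+\mu I)d=-g,\qquad \mu\ge0,\qquad H+\mu I\ \text{ is positive semidefinite}. \tag{1}$$

These are the usual trust-region conditions [7]. Every step along the curve of [2] satisfies them, including the steps on its eigenvector branch. Fix $\Delta>0$, $\alpha\in(0,\frac12)$, and $\beta\in(0,1)$.

ALGORITHM 2.1. The input is $x$ and $H$.

*Step* 1. If $H$ is positive definite, put $d^N=-H^{-1}g$ and $\rho=\min\{\Delta,\|d^N\|/\beta\}$. Otherwise put $\rho=\Delta$.

*Step* 2. Pick $d\in\Gamma(x,H)$ with $\beta^2\rho\le\|d\|\le\rho$. On the first pass with $H$ positive definite, the choice $d=d^N$ is required if $\|d^N\|\le\Delta$, and it is permitted even if $\|d^N\|>\Delta$.

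*Step* 3. Return $x_+=x+d$ if $x+d\in\Omega$ and

$$f(x+d)\le f(x)+\alpha g^Td. \tag{2}$$

Otherwise halve $\rho$ and go to Step 2.

Step 2 can always be carried out. The vector $d(\mu)=-(H+\mu I)^{-1}g$ is continuous in $\mu$ and tends to $0$ as $\mu\to\infty$. If $H$ is positive definite, this gives every length in $(0,\|d^N\|]$, including $\beta^2\rho$. Otherwise let $\lambda_1\le0$ be the least eigenvalue of $H$. As $\mu\downarrow-\lambda_1$, either $\|d(\mu)\|\to\infty$, or $d(\mu)$ tends to a solution of (1) to which any eigenvector for $\lambda_1$ may be added. In both cases every positive length occurs.

LEMMA 2.1. *For all $B,\epsilon>0$ there is $c>0$ with the following property. If $x\in L_0$, $\|H\|\le B$, and $\|g(x)\|\ge\epsilon$, then Algorithm 2.1 terminates and $f(x_+)\le f(x)-c$.*

*Proof.* Let $d$ satisfy (1), and put $A=H+\mu I$. Since $\mu\|d\|=\|g+Hd\|\le\|g\|+B\|d\|$, we have $\|A\|\le2B+\|g\|/\|d\|$. Since $A$ is positive semidefinite, $\|g\|^2=d^TA^2d\le\|A\|\,d^TAd$. Hence

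$$-g^Td=d^TAd\ \ge\ \frac{\|g\|^2\|d\|}{\|g\|+2B\|d\|}\ \ge\ \phi(\|d\|),\qquad\text{where }\ \phi(t)=\frac{\epsilon^2t}{\epsilon+2Bt}. \tag{3}$$

The function $\phi$ is increasing, and $\phi(t)/t\to\epsilon$ as $t\downarrow0$.

The Hessian is bounded on a compact neighborhood of $L_0$ in $\Omega$, so $f(x+d)-f(x)-g^Td=O(\|d\|^2)$ as $d\to0$, uniformly for $x\in L_0$. Therefore there is a positive $\delta<\min\{\Delta,\epsilon/B\}$, independent of $x$ and $H$, such that every trial step with $\|d\|\le\delta$ has $x+d\in\Omega$ and

$$f(x+d)-f(x)-g^Td\le(1-\alpha)\phi(\|d\|)\le-(1-\alpha)g^Td.$$

This is (2), so such a step is accepted.

The initial $\rho$ exceeds $\delta$, because $\|d^N\|\ge\epsilon/B$ when $d^N$ is defined. Thus the search ends with $\rho>\delta/2$, and the accepted step has $\|d\|\ge\beta^2\delta/2$. By (2) and (3), we may take $c=\alpha\phi(\beta^2\delta/2)$. □

COROLLARY 2.2. *Let $\{x_k\}$ be an infinite sequence generated from $x_0$ by Algorithm 2.1 with arbitrary symmetric matrices $H_k$. Then $f(x_k)$ decreases, and $g_k\to0$ along every subsequence on which $H_k$ is bounded.*

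*Proof.* By Lemma 2.1 each step decreases $f$, so the iterates stay in $L_0$. There $f$ is bounded below, so $f(x_k)-f(x_{k+1})\to0$. By the lemma again, for given $B$ and $\epsilon$ only finitely many $k$ have both $\|H_k\|\le B$ and $\|g_k\|\ge\epsilon$. □

## 3. Updating the tridagonal factor.

Let $\Upsilon$ be the space of symmetric tridiagonal $n\times n$ matrices. Fix an integer $q\ge1$ and $\theta\in(0,\frac12)$. The complete method, Algorithm 5.1 of [2], is as follows.

ALGORITHM 3.1. For $k=0,1,2,\dots$:

*Step* 1. Stop if $g_k=0$. If $k\equiv0\pmod q$, put $H_k=\nabla^2f(x_k)$ and factor it as $Q_kT_kQ_k^T$, with $Q_k$ orthogonal and $T_k\in\Upsilon$.

*Step* 2. Compute $x_{k+1}$ from $x_k$ and $H_k$ by Algorithm 2.1. If $k+1\equiv0\pmod q$, omit Steps 3 and 4.

*Step* 3. Put $s=Q_k^T(x_{k+1}-x_k)$ and test whether

$$s_i^2+s_{i+1}^2\ge\theta^2\|s\|^2,\qquad i=1,\dots,n,\qquad\text{where } s_{n+1}=s_1. \tag{4}$$

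If not, replace $s$ by a vector of the same length that satisfies (4) and has $x_k+Q_ks\in\Omega$.

*Step* 4. Put $y=Q_k^T[g(x_k+Q_ks)-g_k]$. Let $T_{k+1}$ minimize $\|T-T_k\|_F$ over all $T\in\Upsilon$ with $Ts=y$. Put $Q_{k+1}=Q_k$ and $H_{k+1}=Q_kT_{k+1}Q_k^T$.

The existence of the replacement in Step 3 is presupposed in [2]. If there is none, we keep both factors unchanged, so that $H_{k+1}=H_k$.

The next lemma, with $r=y-T_ks$, shows that Step 4 is feasible and bounds the change it makes.

LEMMA 3.1. *Let $s\neq0$ satisfy (4), and put $C=\sqrt{2n}/\theta$. For each $r\in\mathbb R^n$ there is $E\in\Upsilon$ with $Es=r$ and $\|E\|_F\le C\|r\|/\|s\|$.*

*Proof.* For $n=1$ take $E=r/s$. For $n\ge2$ we use the identity

$$\frac1{a^2+b^2}\begin{pmatrix}a&b\\ b&-a\end{pmatrix}\begin{pmatrix}a\\ b\end{pmatrix}=\begin{pmatrix}1\\0\end{pmatrix}.$$

Given $i$, choose $j\in\{1,\dots,n\}$ with $|i-j|=1$, and let $(a,b)=(s_i,s_j)$. Let $E_i$ have the displayed matrix, with its scalar factor, in rows and columns $i,j$ (in that order), and zeros elsewhere. Then $E_i\in\Upsilon$, $E_is$ is the $i$th unit vector, and

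$$\|E_i\|_F=\sqrt{\frac{2}{a^2+b^2}}\le\frac{\sqrt2}{\theta\|s\|}.$$

Take $E=\sum_ir_iE_i$ and use $\sum_i|r_i|\le\sqrt n\,\|r\|$. □

LEMMA 3.2. *If an infinite run of Algorithm 3.1 converges to $x_*\in\Omega$, then $H_k\to\nabla^2f(x_*)$.*

*Proof.* Write $G=\nabla^2f(x_*)$. At an iteration that performs Step 4, put

$$G_k=\int_0^1\nabla^2f(x_k+tQ_ks)\,dt.$$

Since $\|s\|=\|x_{k+1}-x_k\|\to0$, we have $G_k\to G$ along these iterations. Also $y-T_ks=Q_k^T(G_k-H_k)Q_ks$. The least change is no larger than the one supplied by Lemma 3.1, so

$$\|H_{k+1}-H_k\|\le\|T_{k+1}-T_k\|_F\le C\,\|G_k-H_k\|. \tag{5}$$

By continuity, $H_k\to G$ along $k\equiv0\pmod q$. If $H_k\to G$ along $k\equiv j$, where $0\le j<q-1$, then (5) gives $H_{k+1}-H_k\to0$ along that class. Hence $H_k\to G$ along $k\equiv j+1$. By induction this holds for all $q$ classes. □

## 4. Local superlinear convergence.

We need the rate only for a run that is already known to converge.

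THEOREM 4.1. *Let an infinite run of Algorithm 3.1 converge to a stationary point $x_*$ at which $G=\nabla^2f(x_*)$ is positive definite. Then $x_{k+1}=x_k-H_k^{-1}g_k$, that is, $\mu_k=0$, for all large $k$. Moreover, $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$.*

*Proof.* By Lemma 3.2, $H_k\to G$. So for large $k$ the matrices $H_k$ are positive definite with bounded inverses, and $d_k=-H_k^{-1}g_k\to0$. Eventually, then, $d_k$ is the first trial step and $x_k+d_k\in\Omega$. Taylor's theorem and $g_k=-H_kd_k$ give

$$f(x_k+d_k)-f(x_k)-\alpha g_k^Td_k=-\left(\tfrac12-\alpha\right)d_k^TGd_k+o(\|d_k\|^2).$$

This is negative for large $k$, so $d_k$ is accepted. Finally, $g_k=G(x_k-x_*)+o(\|x_k-x_*\|)$, whence

$$x_{k+1}-x_*=H_k^{-1}\big[(H_k-G)(x_k-x_*)+o(\|x_k-x_*\|)\big]=o(\|x_k-x_*\|).\qquad\square$$

## 5. Global superlinear convergence.

We now bring in the remaining hypotheses of [2, Theorem 5.1], apart from the Lipschitz condition.

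ASSUMPTION 5.1. The function $f$ is quasi-convex on $L_0$, meaning that $\{x\in\Omega:f(x)\le c\}$ is convex for each $c\le f(x_0)$. There is a stationary point $x_*\in L_0$ with $\nabla^2f(x_*)$ positive definite.

The requirement $x_*\in L_0$ is implicit in [2]. It is necessary for convergence to $x_*$, since the iterates stay in $L_0$. The following elementary lemma takes the place of the faulty inference mentioned in §1.

LEMMA 5.1. *Under Assumption 5.1, $x_*$ is the unique global minimizer of $f$, and every other stationary point in $L_0$ is flat.*

*Proof.* If $z\ne x_*$ and $f(z)\le f(x_*)$, then $f\le f(x_*)$ on the segment from $x_*$ to $z$. This is impossible, since $x_*$ is a strict local minimizer.

Now let $z\in L_0$ be stationary, with $z\ne x_*$. The set $V=\{v:z+v\in\Omega,\ f(z+v)<f(z)\}$ is open and contains $x_*-z$. For $v\in V$ and small $t>0$, quasi-convexity gives

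$$f(z+tv)\le f(z)\le f(z-tv).$$

The first inequality holds because $z+tv$ lies between $z$ and $z+v$. If the second failed, $z$ would lie between two points, $z-tv$ and $z+v$, with smaller values. As $g(z)=0$, the two inequalities and Taylor's theorem give $v^T\nabla^2f(z)v=0$. A quadratic form that vanishes on a nonempty open set is zero, so $\nabla^2f(z)=0$. □

A finite run therefore stops at $x_*$ or at a flat point. For infinite runs we have the main theorem.

THEOREM 5.2. *Let $f\in C^2(\Omega)$ with $\Omega$ open and convex, let $L_0$ be compact, and let Assumption 5.1 hold. Then $x_*$ is the unique global minimizer of $f$, and each infinite run of Algorithm 3.1 satisfies exactly one of the following.*

(a) *There is $k_N$ such that $\mu_k=0$ for $k\ge k_N$, and $x_k\to x_*$ q-superlinearly.*

(b) *The run has a flat limit point.*

*If $x_*$ is the only stationary point in $L_0$, then* (a) *holds.*

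*Proof.* The first assertion is in Lemma 5.1. The restart iterates have a limit point $z\in L_0$. Their matrices $\nabla^2f(x_k)$ are bounded, so $g(z)=0$ by Corollary 2.2.

If $z\ne x_*$, then $z$ is flat by Lemma 5.1, and (b) holds.

Suppose $z=x_*$, as must be the case if $x_*$ is the only stationary point in $L_0$. Then the decreasing sequence $f(x_k)$ tends to $f(x_*)$. Every limit point of the run is thus a global minimizer, and so equals $x_*$. By compactness $x_k\to x_*$, and Theorem 4.1 gives (a).

The two cases exclude each other because $x_*$ is not flat. □

*Remark.* Under the hypotheses of the theorem, $x_*$ is the only stationary point whenever $f$ is convex or pseudoconvex. If uniqueness in $L_0$ is assumed outright, then quasi-convexity and Lemma 5.1 can be dropped. Indeed, $f$ attains its minimum on $L_0$, and any minimizer is stationary and hence equals $x_*$.

## 6. A counterexample.

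Case (b) can occur under all the hypotheses of [2, Theorem 5.1]. Take $n=1$, $\Omega=(-1,3)$, any $x_0\in(1,2]$, and

$$f(x)=3x^4-8x^3+6x^2,\qquad f'(x)=12x(x-1)^2,\qquad f''(x)=12(x-1)(3x-1).$$

This function decreases for $x<0$ and increases for $x>0$, so it is quasi-convex. Its second derivative is Lipschitz on $\Omega$. The set $L_0$ is compact, since $f(x_0)\le8$ while $f$ tends to $17$ and $81$ at the ends of $\Omega$. The point $x_*=0$ is stationary, with $f''(0)=12$.

We claim that $x_k>1$ and $H_k\ge f''(x_k)$ for all $k$, whatever the parameters and the choices made in the search. This is true for $k=0$. If it is true for $k$, then (1) gives

$$0<x_k-x_{k+1}=\frac{f'(x_k)}{H_k+\mu_k}\le\frac{x_k(x_k-1)}{3x_k-1}<\frac{x_k-1}{2}, \tag{6}$$

so $1<x_{k+1}<x_k$. For $n=1$ the test (4) always passes. Hence $H_{k+1}$ is either $f''(x_{k+1})$ or the mean value of $f''$ on $[x_{k+1},x_k]$. Since $f''$ increases on $[1,3)$, in both cases $H_{k+1}\ge f''(x_{k+1})$. This proves the claim.

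The run is therefore infinite, and it decreases to a limit that is at least $1$. By Corollary 2.2, applied to the restarts, the limit is stationary. So it is the flat point $1$, and not the minimizer $0$. By (6), $x_{k+1}-1>\frac12(x_k-1)$, so the convergence is not superlinear either. Thus alternative (b) cannot be removed from Theorem 5.2.
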